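# On the worst-case complexity of composite nonsmooth optimization with Lipschitz Hessians: first derivatives suffice to beat $\varepsilon^{-2}$

Claude

*Autonomous unpublished manuscript*

**Abstract** Trust-region and regularization methods for minimizing $g(x)+h(c(x))$, with $h$ convex and Lipschitz, reduce the standard first-order criticality measure below $\varepsilon$ in $O(\varepsilon^{-2})$ evaluations of $g$, $c$ and their first derivatives. We show that this exponent can be lowered when $g$ and $c$ have Lipschitz first and second derivatives. No second derivative is evaluated, no constraint qualification is assumed, and the bounds do not depend on the number of variables. A regularization method with momentum and convex subproblems needs $O(\varepsilon^{-11/6})$ evaluations, whatever the number $m$ of components of $c$. For each fixed $m$, a second method needs $O(\varepsilon^{-7/4}\log^{m+3}(1/\varepsilon))$ evaluations, which is optimal among dimension-free bounds up to the logarithmic factor. For this second method we bound the evaluations only, not the arithmetic work. The results are applied to exact penalty functions and to finite minimax problems.

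**Keywords** Worst-case complexity · Composite nonsmooth optimization · Regularization methods · Acceleration · Exact penalty functions · Minimax problems

**Mathematics Subject Classification** 90C30 · 90C26 · 90C60 · 65K05 · 68Q25

## 1 Introduction

This paper concerns the composite nonsmooth optimization problem

$$\min_{x\in\mathbb R^n} f(x)\equiv g(x)+h(c(x)), \tag{1}$$

where $g:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ are smooth and $h:\mathbb R^m\to\mathbb R$ is convex. Exact penalty functions, nonlinear data fitting in any norm and finite minimax problems have this form. Let $J$ be the Jacobian of $c$. The criticality measure traditionally used for trust-region methods [6, 14, 21] is

$$\xi_1(x)\equiv f(x)-\min_{\|s\|\le1}\left\{g(x)+\nabla g(x)^Ts+h(c(x)+J(x)s)\right\}. \tag{2}$$

Vector norms are Euclidean and matrix norms are spectral. An *evaluation* returns $g$, $c$, $\nabla g$ and $J$ at one point. As in [6], the function $h$ is known, and computations that need no evaluation are not counted.

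Trust-region methods for (1) go back to Fletcher [13]. Cartis et al. [6] proved that first-order trust-region and regularization methods reach $\xi_1(x)\le\varepsilon$ in $O(\varepsilon^{-2})$ evaluations; see also [12]. Using the nonlinear stepsize control framework of Toint [20], Grapiglia et al. [14] obtained the same bound for models that contain a bounded matrix $H_k$. This matrix is meant to carry curvature information, but the bound is no better than for $H_k=0$. When $\|H_k\|$ is allowed to grow, the bound deteriorates [11]. It is therefore natural to ask whether curvature information gathered from first derivatives can improve the complexity of (1) at all.

For $h=0$ it can, provided the Hessian is Lipschitz continuous. Bounds of order $\varepsilon^{-7/4}$ were obtained, up to logarithms, with Hessian-vector products in [1] and with gradients in [5]. Li and Lin [17] removed the logarithm. Matching lower bounds are due to Zhou [23] for deterministic methods and to Zhang et al. [22] for randomized ones. For general $h$, exact second derivatives give $O(\varepsilon^{-3/2})$ iterations [7], but forming them by differences makes the cost depend on $n$. Moreover, Hamaguchi et al. [15] have shown, in a proximal-oracle setting for additive composite and constrained problems, that the exponent $2$ can survive higher-order smoothness. To our knowledge, $O(\varepsilon^{-2})$ is the best available dimension-free bound for (1) with nonsmooth $h$ and nonlinear $c$.

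The difficulty lies in the multipliers. Acceleration in the smooth case rests on the fact that an average of nearby gradients is almost the gradient at the average point. In (1), the gradients are $\nabla g(x)+J(x)^T\lambda$, and $\lambda$ may jump between iterations. The relevant Hessian jumps with it, however smooth $g$ and $c$ are.

We overcome this difficulty under the following conditions:

**A1** The function $h$ is convex and Lipschitz continuous with constant $L_h>0$.

**A2** The functions $g$ and $c$ are twice continuously differentiable. For every $\lambda$ with $\|\lambda\|\le L_h$, the gradient and the Hessian of $g+\lambda^Tc$ are Lipschitz continuous with constant $L>0$.

**A3** The initial point $x_1$ satisfies $f(x_1)-\inf f\le D$.

Condition A2 holds for some $L$ whenever the first and second derivatives of $g$ and $c$ are Lipschitz continuous. Nothing is required of the rank of $J$. For $0<\varepsilon\le\min\{L,D\}$, put

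$$\vartheta=\log\frac{3L+L_h\|J(x_1)\|+D}{\varepsilon}. \tag{3}$$

Table 1 lists our bounds. They are attained by deterministic methods that know $L$, $L_h$, $D$ and $\varepsilon$.

**Table 1** Evaluations needed for $\xi_1(x)\le\varepsilon$ under A1–A3, for fixed $L$ and $D$ and unrestricted $n$

| Source | Number of components | Bound |
|---|---|---|
| [6, 14] (no Lipschitz Hessians needed) | any $m$ | $O(\varepsilon^{-2})$ |
| Theorem 1 | any $m$ | $O(\varepsilon^{-11/6})$ |
| Theorem 2(a) | fixed $m$ | $O(\varepsilon^{-7/4}\vartheta^{m+3})$ |
| Theorem 2(b), for fixed $\nu\in(0,1]$ | any $m$ | $O(m^{5+4/\nu}\varepsilon^{-7/4-\nu}\vartheta^{3})$ |
| Lower bound [22, 23] | already for $h=0$ | $\Omega(\varepsilon^{-7/4})$ |

Thus, for fixed $m$, problem (1) has the same complexity exponent as smooth unconstrained optimization. The results concern the measure (2). We claim nothing for stricter measures, such as the norm of a proximal gradient mapping.

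Section 2 introduces a residual that bounds $\xi_1$ and fixes the scaling. Section 3 presents the two methods and their analysis. Section 4 treats nonlinear programming and finite minimax problems.

## 2 Preliminary results

Let $h^*$ be the conjugate of $h$ and let $\Lambda=\operatorname{dom}h^*$. By A1, $\Lambda$ lies in the ball of radius $L_h$ about the origin. Define

$$\mathcal L(x,\lambda)=g(x)+\lambda^Tc(x)-h^*(\lambda),\qquad\text{so that}\qquad f(x)=\max_{\lambda\in\Lambda}\mathcal L(x,\lambda).$$

Derivatives of $\mathcal L$ are always taken with respect to $x$. Both methods return a point and a multiplier with a small residual

$$\chi(x,\lambda)\equiv\|\nabla\mathcal L(x,\lambda)\|+f(x)-\mathcal L(x,\lambda). \tag{4}$$

**Lemma 1** *For all $x\in\mathbb R^n$ and $\lambda\in\Lambda$, we have $\xi_1(x)\le\chi(x,\lambda)$.*

*Proof* By Fenchel's inequality, the expression in braces in (2) is at least $\mathcal L(x,\lambda)+\nabla\mathcal L(x,\lambda)^Ts$. Minimize over $\|s\|\le1$. □

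Replace $g$, $c$ and $h$ by $g/L$, $L_hc/L$ and $z\mapsto h(Lz/L_h)/L$. This divides the multipliers by $L_h$, divides $f$, $\chi$, $D$ and $\varepsilon$ by $L$, and preserves $\vartheta$. In the algorithms and their analysis we therefore assume

$$L=L_h=1,\qquad 0<\varepsilon\le\min\{1,D\}.$$

The theorems are stated in the original units. Applying A2 to $\lambda$ and $-\lambda$ and subtracting gives

$$\|J(x)-J(y)\|\le\|x-y\|. \tag{5}$$

For $\lambda\in\Lambda$, Taylor expansion about the midpoint gives

$$\left|\mathcal L(y+s,\lambda)-\mathcal L(y,\lambda)-\nabla\mathcal L(y+s/2,\lambda)^Ts\right|\le\min\left\{\frac{\|s\|^3}{24},\frac{\|s\|^2}{4}\right\}. \tag{6}$$

## 3 Worst-case complexity analysis

We first prove a bound that is independent of both $n$ and $m$. We then lower the exponent to $7/4$ when $m$ is fixed. The two subsections are independent, and their notation is local.

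### 3.1 General case

For $\mu>0$, consider the Moreau envelope

$$h_\mu(z)=\max_{\lambda\in\Lambda}\left\{\lambda^Tz-h^*(\lambda)-\tfrac\mu2\|\lambda\|^2\right\}.$$

The maximizer is $\nabla h_\mu(z)$, and $\nabla h_\mu$ is Lipschitz continuous with constant $1/\mu$. We use the parameters and merit function

$$\mu=\frac\varepsilon4,\qquad \delta=\frac{\varepsilon^{5/6}}{50},\qquad T=\lceil\varepsilon^{-1/6}\rceil,\qquad F(x)=g(x)+h_{2\mu}(c(x)). \tag{7}$$

Note that $f-\mu\le F\le f$, $\delta^2\le\mu$ and $T\delta\le1$.

The method below uses midpoint gradients, an extragradient update of the step and a final averaging. These devices come from the smooth case [8, 10, 16]. The new ingredient is that progress is measured with $h_{2\mu}$, while steps are computed with a shifted copy of $h_\mu$. As a result, any substantial movement of the multipliers decreases $F$.

**Algorithm 1.** (Regularization Algorithm with Momentum)

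**Step 0** Given $x_1$ and $\varepsilon$, define $\mu$, $\delta$, $T$ and $F$ by (7), and set $k:=1$.

**Step 1** Set $y_0=x_k$, $v_0=0$, $\hat\lambda=\nabla h_{2\mu}(c(x_k))$ and $t:=0$.

**Step 2** Put $w_t=y_t+v_t/2$ and $\tilde c_t(s)=c(y_t+v_t)+J(w_t)(s-v_t)$. Let $s_t$ solve

$$\min_{s\in\mathbb R^n}\ \nabla g(w_t)^Ts+h_\mu\big(\tilde c_t(s)-\mu\hat\lambda\big)+6\|s-v_t\|^2. \tag{8}$$

Set $\lambda_t=\nabla h_\mu(\tilde c_t(s_t)-\mu\hat\lambda)$ and

$$z_t=y_t+s_t/2,\qquad y_{t+1}=y_t+s_t,\qquad v_{t+1}=v_t-\tfrac1{12}\nabla\mathcal L(z_t,\lambda_t).$$

**Step 3** If $F(y_{t+1})\le F(y_0)-5\delta^2$, set $x_{k+1}=y_{t+1}$, $k:=k+1$ and go to Step 1. Otherwise set $t:=t+1$ and, if $t<T$, go to Step 2.

**Step 4** Return $\bar x=\frac1T\sum_{t=0}^{T-1}z_t$ and $\bar\lambda=\frac1T\sum_{t=0}^{T-1}\lambda_t$.

An *iteration* is one execution of Steps 2 and 3. It requires one strongly convex subproblem and at most four evaluations. The next lemma is an energy inequality that controls both the momentum and the multipliers.

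**Lemma 2** *Suppose that A1 and A2 hold, and let $a_t=\|s_t-v_t\|$. At every iteration,*

$$F(y_{t+1})+6\|v_{t+1}\|^2+\tfrac\mu6\|\lambda_t-\hat\lambda\|^2\le F(y_0)+\delta^2, \tag{9}$$

$$\mathcal L(y_{t+1},\lambda_t)\ge F(y_{t+1})-2a_t^2-\tfrac\mu2\|\lambda_t-\hat\lambda\|^2, \tag{10}$$

$$\|s_t-v_{t+1}\|\le a_t/24. \tag{11}$$

*Proof* The optimality condition of (8) is $s_t=v_t-\frac1{12}\nabla\mathcal L(w_t,\lambda_t)$. Since $\|z_t-w_t\|=a_t/2$, this gives (11).

We prove (9) and (10) by induction on $t$. Inequality (9) and the failure of the test in Step 3 imply $\|v_{t+1}\|\le\delta$. We may therefore assume $\|v_j\|\le\delta$ for all $j\le t$. Define

$$\tilde{\mathcal L}(y,\lambda)=\mathcal L(y,\lambda)-\mu\|\lambda\|^2+\tfrac\mu2\|\lambda-\hat\lambda\|^2,$$

$$\tilde F(y)=\max_{\lambda\in\Lambda}\tilde{\mathcal L}(y,\lambda)=g(y)+h_\mu(c(y)-\mu\hat\lambda)+\tfrac\mu2\|\hat\lambda\|^2 .$$

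Then $\tilde F\ge F$. The function $\mathcal L(y_0,\lambda)-\mu\|\lambda\|^2$ is $2\mu$-strongly concave and is maximized at $\hat\lambda$. Hence $\tilde F(y_0)=F(y_0)$.

Take any $y$ and $\lambda\in\Lambda$, and let $\lambda'=\nabla h_{2\mu}(c(y))$. Then $\tilde{\mathcal L}(y,\lambda')=F(y)+\frac\mu2\|\lambda'-\hat\lambda\|^2$. Evaluating the $\mu$-strongly concave function $\tilde{\mathcal L}(y,\cdot)$ at $(\lambda+\lambda')/2$, we obtain

$$2\tilde F(y)-\tilde{\mathcal L}(y,\lambda)\ge F(y)+\tfrac\mu2\|\lambda'-\hat\lambda\|^2+\tfrac\mu4\|\lambda-\lambda'\|^2\ge F(y)+\tfrac\mu6\|\lambda-\hat\lambda\|^2. \tag{12}$$

Next, let $\zeta=\tilde c_t(s_t)-\mu\hat\lambda$ and $e=c(y_{t+1})-\tilde c_t(s_t)$. By (5), $\|e\|\le(\delta+a_t)a_t/2$. Thus $\|e\|\le\delta a_t$ if $a_t\le\delta$, and $\|e\|\le a_t^2$ otherwise. As $\lambda_t=\nabla h_\mu(\zeta)$ and $\delta^2\le\mu$, in both cases

$$\tilde F(y_{t+1})-\tilde{\mathcal L}(y_{t+1},\lambda_t)=h_\mu(\zeta+e)-h_\mu(\zeta)-\lambda_t^Te\le\min\left\{\frac{\|e\|^2}{2\mu},2\|e\|\right\}\le2a_t^2. \tag{13}$$

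Together with $\tilde F\ge F$, this proves (10).

Since $\|s_t\|\le2\max\{\delta,a_t\}$, the right-hand side of (6) at $s=s_t$ is at most $\delta^3/3+a_t^2$. Using (13) and $\tilde F(y_t)\ge\tilde{\mathcal L}(y_t,\lambda_t)$, we get

$$\tilde F(y_{t+1})-\tilde F(y_t)\le\nabla\mathcal L(z_t,\lambda_t)^Ts_t+3a_t^2+\delta^3/3.$$

By the definition of $v_{t+1}$ and (11),

$$\nabla\mathcal L(z_t,\lambda_t)^Ts_t=6\left(\|v_t\|^2-\|v_{t+1}\|^2-a_t^2+\|s_t-v_{t+1}\|^2\right)\le6\|v_t\|^2-6\|v_{t+1}\|^2-5a_t^2.$$

The last two inequalities also hold for the earlier indices. Summing them and using $T\delta\le1$ gives

$$\tilde F(y_{t+1})+6\|v_{t+1}\|^2+2a_t^2\le F(y_0)+\delta^2.$$

Finally, (12) and (13) yield $F(y_{t+1})+\frac\mu6\|\lambda_t-\hat\lambda\|^2\le\tilde F(y_{t+1})+2a_t^2$, and (9) follows. □

**Lemma 3** *Suppose that A1 and A2 hold. If Algorithm 1 reaches Step 4, then $\chi(\bar x,\bar\lambda)\le\varepsilon$.*

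*Proof* The test in Step 3 failed for $t=0,\dots,T-1$. By (9), for these indices,

$$\|v_{t+1}\|\le\delta,\qquad\|\lambda_t-\hat\lambda\|\le\frac{6\delta}{\sqrt\mu},\qquad -5\delta^2\le F(y_{t+1})-F(y_0)\le\delta^2. \tag{14}$$

From (11) we get $a_t\le3\delta$ and $\|s_t\|\le2\delta$. Hence the convex hull of $y_0,\dots,y_T$, which contains $\bar x$ and all the $z_t$, has diameter at most $r\equiv2T\delta$.

The vectors $b_t=\nabla\mathcal L(z_t,\lambda_t)=12(v_t-v_{t+1})$ have norm at most $24\delta$. Their average $\bar b$ has norm at most $12\delta/T$. Furthermore,

$$\nabla\mathcal L(\bar x,\bar\lambda)-\bar b=\frac1T\sum_t\left[\nabla\mathcal L(\bar x,\hat\lambda)-\nabla\mathcal L(z_t,\hat\lambda)\right]+\frac1T\sum_t\left[J(\bar x)-J(z_t)\right]^T(\lambda_t-\hat\lambda).$$

In the first sum, the linear terms of the Taylor expansions about $\bar x$ cancel. Thus A2, (5) and (14) give

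$$\|\nabla\mathcal L(\bar x,\bar\lambda)\|\le\frac{12\delta}T+\frac{r^2}2+\frac{6r\delta}{\sqrt\mu}. \tag{15}$$

The function $f+\frac12\|\cdot-\bar x\|^2$ is a maximum of convex functions. Therefore

$$f(\bar x)\le\max_tf(y_t)+r^2/2\le F(y_0)+\delta^2+\mu+r^2/2.$$

On the other hand, (10) and (14) give $\mathcal L(y_{t+1},\lambda_t)\ge F(y_0)-41\delta^2$. On the convex hull, the gradient of $\mathcal L(\cdot,\lambda_t)$ has norm at most $24\delta+r$. By concavity in $\lambda$,

$$\mathcal L(\bar x,\bar\lambda)\ge\frac1T\sum_t\mathcal L(\bar x,\lambda_t)\ge F(y_0)-41\delta^2-r(24\delta+r).$$

Since $\delta\le r/2$, it follows that $f(\bar x)-\mathcal L(\bar x,\bar\lambda)\le\mu+24r^2$. Adding (15) and using $r\le0.08\,\varepsilon^{2/3}$, we conclude that

$$\chi(\bar x,\bar\lambda)\le\frac{12\delta}T+\frac{6r\delta}{\sqrt\mu}+\mu+25r^2\le(0.24+0.02+0.25+0.16)\,\varepsilon<\varepsilon.\qquad\square$$

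**Theorem 1** *Let A1–A3 hold and let $0<\varepsilon\le\min\{L,D\}$. For all $n$ and $m$, Algorithm 1 returns a pair $(x,\lambda)$ with $\xi_1(x)\le\chi(x,\lambda)\le\varepsilon$ after at most*

$$1252\,D\,L^{5/6}\,\varepsilon^{-11/6}$$

*iterations. It makes one initial evaluation and at most four evaluations per iteration.*

*Proof* We work in the scaled problem. Each return to Step 1 decreases $F$ by at least $5\delta^2$, and $F(x_1)-\inf F\le D+\mu\le5D/4$. So Step 1 is executed at most $1+D/(4\delta^2)\le626D\varepsilon^{-5/3}$ times. Each execution is followed by at most $T\le2\varepsilon^{-1/6}$ iterations. Lemmas 1 and 3 complete the proof. □

*Remark 1* The exponent $11/6$ is set by the last term in (15), which measures the correlation between the multipliers and the Jacobians. The next method avoids averaging over multipliers.

### 3.2 Case of a fixed number of components

The second method rests on two ideas.

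First, a step is only required to decrease the Lagrangian on a small ellipsoid lying deep inside the set of nearly active multipliers. Such a step may increase $f$. It does decrease a volumetric potential, and logarithmically many such decreases force a decrease of the maximum.

Second, a direction may have negative curvature for some of these multipliers and not for others. It is then stored in a matrix $Z$, which acts like the covariance of a random perturbation of the iterate. When the rank of $Z$ exceeds $m+1$, part of $Z$ is converted into a real step at no cost in the model.

Fix $\rho\in(0,1/16]$, and let $K$ be the least positive integer such that

$$K\ge1280\,\rho^{-2}m\,(12+3\vartheta+\log K). \tag{16}$$

The remaining parameters are

$$R=\frac{\sqrt\varepsilon}{1000},\quad r=\frac RK,\quad\gamma=\frac\varepsilon{10r},\quad\eta=\gamma r^2,\quad\tau=\frac{16\eta}{\rho^2},\quad\kappa=\frac3{\sqrt\varepsilon},\quad N=\left\lceil\sqrt\kappa\,\log\frac1\rho\right\rceil. \tag{17}$$

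Let $d$ be the least integer with $(9\rho)^d\le\kappa^{-3/2}$. We shall use the relations

$$K\eta=\frac{\varepsilon R}{10},\qquad(2m+16)\tau\le K\eta,\qquad(m+1+K)r^2\le R^2,\qquad2+2\gamma\le\kappa\gamma. \tag{18}$$

Given symmetric matrices $H_0,\dots,H_m$, write $H(\lambda)=H_0+\sum_{i=1}^m\lambda_iH_i$. A *product* is the computation of $H_0v,\dots,H_mv$ for one vector $v$. The next lemma shows that first derivatives supply exact products with accurate model Hessians. Its proof uses Powell symmetric Broyden updates along orthogonal directions.

**Lemma 4** *Suppose that A2 holds and that an evaluation at $x$ is available. Any adaptively chosen sequence of products can be answered with at most one evaluation per product, so that all the answers are exact for a single family of symmetric matrices satisfying*

$$\|H(\lambda)-\nabla^2\mathcal L(x,\lambda)\|\le r\quad\text{for all }\lambda\in\Lambda. \tag{19}$$

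*Proof* Write $c_0=g$. Orthonormalize the requested vectors as they arrive, obtaining $v_1,v_2,\dots$. By linearity, only these need new answers. Let $P_j$ be the orthogonal projector onto $\{v_1,\dots,v_{j-1}\}^\perp$, and put

$$t_j=2^{-j}r,\qquad y_{ij}=\frac{\nabla c_i(x+t_jv_j)-\nabla c_i(x)}{t_j}.$$

Answer the request $v_j$ with the vectors $b_{ij}=P_jy_{ij}+\sum_{l<j}(b_{il}^Tv_j)v_l$, for $i=0,\dots,m$.

For the analysis only, put $e_{ij}=P_j(y_{ij}-\nabla^2c_i(x)v_j)$ and

$$H_i=\nabla^2c_i(x)+\sum_j\left[e_{ij}v_j^T+v_je_{ij}^T-(v_j^Te_{ij})v_jv_j^T\right].$$

Then $P_jH_iv_j=P_jy_{ij}$. By symmetry and induction on $j$, $H_iv_j=b_{ij}$. By A2, $\|e_{0j}+\sum_i\lambda_ie_{ij}\|\le t_j/2$ for $\lambda\in\Lambda$. Hence the $j$th term contributes at most $t_j$ to the norm in (19), and $\sum_jt_j\le r$. □

Since our method is deterministic, its run coincides with a run on these fixed matrices. Note that $\|H(\lambda)\|\le2$ on $\Lambda$.

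We now define the potential. Call $\phi:\Lambda\to\mathbb R$ *admissible* if $\phi=\psi-h^*$ for a finite concave function $\psi$ on $\mathbb R^m$. Such a function has compact convex superlevel sets and attains its maximum. Put

$$\Psi(\phi)=\tau\log\int_\Lambda\exp(\phi(\lambda)/\tau)\,d\lambda,$$

where $d\lambda$ is Lebesgue measure on the affine hull of $\Lambda$, or a unit mass if $\Lambda$ is a point. Let $\pi$ be the probability measure with density proportional to $\exp(\phi/\tau)$. Denote its mean by $\bar\lambda$ and its covariance by $\Sigma$, and set

$$\mathcal E(t)=\{\bar\lambda+\Sigma^{1/2}z:\|z\|\le t\}.$$

If $a$ is an affine function with standard deviation $\sigma(a)$ under $\pi$, its extreme values on $\mathcal E(t)$ are $a(\bar\lambda)\pm t\sigma(a)$. Constructions of this kind underlie centre-of-gravity methods [3] and the entropic barrier [4].

We need three facts from Lovász and Vempala [18, Sect. 5]. If a real random variable $X$ has a log-concave density, mean $0$ and variance $1$, then

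- $\Pr(X\le0)\ge1/\mathrm e$;
- its density is at most $1$;
- $\Pr(|X|>t)\le\mathrm e^{1-t}$ for all $t\ge0$.

Marginals of log-concave measures are log-concave. So these facts apply to $X=(a-a(\bar\lambda))/\sigma(a)$ whenever $\sigma(a)>0$.

**Lemma 5** *Let $\phi$ be admissible and let $a$ be affine.*

(a) *If $a\le0$ at some point of $\mathcal E(1/4)$, then $\pi\{a\le0\}\ge1/10$.*

(b) *If $\sigma(a)\le\tau/2$, then $\Psi(\phi+a)\le\Psi(\phi)+a(\bar\lambda)+6\sigma(a)^2/\tau$.*

(c) *We have $\mathcal E(1/4)\subseteq\Lambda$. If $\sigma(a)\le\tau/2$, then $\phi+a\ge\max(\phi+a)-(2m+16)\tau$ on $\mathcal E(1/4)$.*

(d) *If $\phi'$ is admissible and $\sup(\phi'-\phi)-\inf(\phi'-\phi)\le\omega$, then*

$$\max\phi'-\max\phi\le\Psi(\phi')-\Psi(\phi)+\tau+m\tau\log(1+\omega/\tau).$$

*Proof* Items (a) and (b) are immediate if $\sigma(a)=0$. Otherwise, let $X$ be as above. In (a) we have $a(\bar\lambda)\le\sigma(a)/4$, so

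$$\pi\{a\le0\}\ge\Pr(X\le-1/4)\ge1/\mathrm e-1/4\ge1/10.$$

For (b), the tail bound gives $\mathbb E|X|^j\le\mathrm e\,j!$. Hence, for $0\le\theta\le1/2$,

$$\mathbb E\exp(\theta X)\le1+\mathrm e\sum_{j\ge2}\theta^j\le\exp(6\theta^2).$$

Take $\theta=\sigma(a)/\tau$.

For (c) and (d), let $Y\ge0$ be a convex function on $\Lambda$ that vanishes at some $\lambda^*$. The substitution $\lambda\mapsto\lambda^*+\theta(\lambda-\lambda^*)$ shows that

$$\int_\Lambda\exp(-Y)\,d\lambda\ge\theta^m\int_\Lambda\exp(-\theta Y)\,d\lambda,\qquad0<\theta\le1. \tag{20}$$

In (c), take $Y=[\max(\phi+a)-\phi-a]/\tau$, and let $\pi'$ be the measure associated with $\phi+a$. By (20) with $\theta=1/2$ and Markov's inequality,

$$\pi'\{Y>2m+16\}\le2^m\mathrm e^{-m-8}\le\mathrm e^{-8}.$$

Suppose that a point of $\mathcal E(1/4)$ lies outside the compact convex set $\{\lambda\in\Lambda:Y\le2m+16\}$. Then some closed half-space $\mathcal H$ contains this point and misses the set. By the Cauchy–Schwarz inequality, and by (b) applied to $a$ and $-a$,

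$$\pi(\mathcal H)^2\le\pi'(\mathcal H)\;\mathbb E_\pi\exp(a/\tau)\;\mathbb E_\pi\exp(-a/\tau)\le\mathrm e^{-8}\mathrm e^{3}<1/100.$$

This contradicts (a). The case $a=0$ gives the inclusion $\mathcal E(1/4)\subseteq\Lambda$.

In (d), put $Y=(\max\phi-\phi)/\tau$, $Y'=(\max\phi'-\phi')/\tau$ and $\theta=1/(1+\omega/\tau)$. Then $Y'\le Y+\omega/\tau$, so $\theta Y'\le Y+1$. By (20), $\int\exp(-Y')\ge\theta^m\mathrm e^{-1}\int\exp(-Y)$. Taking logarithms proves (d). □

The next lemma finds either negative curvature or a subspace that serves all multipliers in $\mathcal E(\rho)$ at once. It combines the "convex until proven guilty" principle of [5] with polynomial approximation of parametric linear systems, as in [9].

**Lemma 6** *Suppose that $\|H(\lambda)\|\le2$ on $\mathcal E(1/4)$, and let $W$ be a subspace of $\mathbb R^n$. With at most*

$$3(m+2)\,dN\binom{m+d}m\dim W \tag{21}$$

*products, one can compute one of the following objects, together with its images under all the $H_i$:*

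(i) *a unit vector $u\perp W$ such that $u^TH(\lambda)u\le-\gamma$ for some $\lambda\in\mathcal E(1/4)$;*

(ii) *a basis of a subspace $V\supseteq W$ such that, for all $\lambda\in\mathcal E(\rho)$, $b\in W$ and $p\in V$,*

$$b+H(\lambda)p+2\gamma p\perp V\quad\Longrightarrow\quad\|b+H(\lambda)p\|\le3\gamma\|p\|.$$

*Proof* The Chebyshev polynomial of degree $N$ provides a polynomial $\Theta$ of degree $N-1$ such that

$$|1-t\,\Theta(t)|\le2\exp(-2N/\sqrt\kappa)\le4\rho\quad\text{for }t\in[\gamma,\kappa\gamma]. \tag{22}$$

Let $Q$ be the orthogonal projector onto $W^\perp$, and put $G=\Theta(QH(\bar\lambda)Q+2\gamma I)$. For $w\in W$, define $y^0=0$ and

$$y^{j+1}(\lambda)=y^j(\lambda)-G\left[QH(\lambda)\big(w+y^j(\lambda)\big)+2\gamma y^j(\lambda)\right],\qquad0\le j<d. \tag{23}$$

Each $y^j$ is linear in $w$. As a function of $\lambda$, it is a polynomial of degree at most $j$, with at most $\binom{m+d}m$ vector coefficients, all in $W^\perp$. Compute these coefficients for each $w$ in a basis of $W$. This takes at most $1+dN\binom{m+d}m$ products per basis vector.

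Let $V$ be spanned by $W$ and all the coefficients of the polynomials $y^d$. Let $U_0$ be spanned by $V$ and all the vectors multiplied in this computation, and put

$$U=U_0+\sum_{i=0}^mH_iU_0,\qquad U'=U\cap W^\perp.$$

The dimension of $U$ is at most (21). So this number of products, including those already made, determines all the $H_i$ on $U$. If $U'$ contains a vector as in (i), return it. Otherwise return $V$. We must verify (ii) in this case.

Let $A(\lambda)$ be the compression of $H(\lambda)+2\gamma I$ to $U'$. By the failure of (i) and by (18),

$$\gamma I\preceq A(\lambda)\preceq\kappa\gamma I\quad\text{on }\mathcal E(1/4).$$

Fix $\lambda\in\mathcal E(\rho)$, and write $A=A(\lambda)$ and $\bar A=A(\bar\lambda)$. Both points $\bar\lambda\pm(\lambda-\bar\lambda)/(4\rho)$ lie in $\mathcal E(1/4)$, and $A(\cdot)$ is affine. Hence

$$(1-4\rho)\bar A\preceq A\preceq(1+4\rho)\bar A.$$

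By (22), the eigenvalues of $\Theta(\bar A)A$ lie in $[(1-4\rho)^2,(1+4\rho)^2]$. Therefore $I-\Theta(\bar A)A$ has norm at most $9\rho$ with respect to $\|y\|_A=(y^TAy)^{1/2}$.

Now take $b$ and $p$ such that $\varrho\equiv b+H(\lambda)p+2\gamma p$ is orthogonal to $V$. Write $p=w+y$, with $w\in W$ and $y\in V\cap W^\perp$. Since $QH(\lambda)w\in U'$, we can define $y^*=-A^{-1}QH(\lambda)w$.

For every $\lambda'$, the operators $QH(\lambda')+2\gamma I$ and $A(\lambda')$ agree on $U_0\cap W^\perp$. Thus (23) reads

$$y^{j+1}-y^*=(I-\Theta(\bar A)A)(y^j-y^*).$$

Also, $\varrho=Q\varrho=A(y-y^*)$. As $\varrho\perp V$, the vector $y$ is the best approximation of $y^*$ from $V\cap W^\perp$ in the norm $\|\cdot\|_A$. This subspace contains $y^d(\lambda)$, so

$$\|\varrho\|\le\sqrt{\kappa\gamma}\,\|y-y^*\|_A\le\sqrt{\kappa\gamma}\,(9\rho)^d\|y^*\|_A\le\sqrt{\kappa\gamma}\,\kappa^{-3/2}\,\frac{2\|w\|}{\sqrt\gamma}\le\gamma\|p\|.$$

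Hence $\|b+H(\lambda)p\|\le3\gamma\|p\|$. □

We can now state the method. We write $\langle A,Z\rangle=\operatorname{tr}(AZ)$.

**Algorithm 2.** (Multiplier Localization Algorithm)

**Step 0** Given $x_1$, $\varepsilon$, $D$ and $\rho$, define the parameters by (16) and (17). Set $Z_1=0$ and $k:=1$.

**Step 1** Evaluate at $x_k$. With the matrices of Lemma 4 at $x=x_k$, define

$$q(s,\lambda)=\mathcal L(x_k,\lambda)+\nabla\mathcal L(x_k,\lambda)^Ts+\tfrac12s^TH(\lambda)s.$$

Set $s:=0$ and $\mathcal U:=\emptyset$.

**Step 2** Perform the following *round* $K$ times.

**2.1** Compute the mean $\bar\lambda$ and the ellipsoids $\mathcal E(\cdot)$ of the admissible function

$$\phi(\lambda)=q(s,\lambda)+\tfrac12\langle H(\lambda),Z_k\rangle+\frac{r^2}2\sum_{u\in\mathcal U}\min\{0,u^TH(\lambda)u\}. \tag{24}$$

Let $W$ be spanned by the range of $Z_k$, the set $\mathcal U$ and the $m+1$ vectors

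$$\nabla g(x_k)+H_0s,\qquad\nabla c_i(x_k)+H_is\quad(i=1,\dots,m). \tag{25}$$

Apply Lemma 6.

**2.2** In case (i), add $u$ to $\mathcal U$.

**2.3** In case (ii), put $a_p(\lambda)=\nabla_sq(s,\lambda)^Tp+\frac12p^TH(\lambda)p$, and let $p$ solve

$$\min_{p\in V}\ \max_{\lambda\in\mathcal E(\rho)}a_p(\lambda)+\gamma\|p\|^2\quad\text{subject to}\quad a_p(\bar\lambda)\ge-\eta. \tag{26}$$

If $a_p(\bar\lambda)=-\eta$, set $s:=s+p$. Otherwise stop, and return $x=x_k+s+p$ with a multiplier $\lambda\in\mathcal E(\rho)$ such that

$$\nabla_sq(s+p,\lambda)+2\gamma p\perp V. \tag{27}$$

**Step 3** Among the matrices $Z=Z_k+r^2\sum_{u\in\mathcal U}t_uuu^T$ with $t_u\in[0,1]$, choose one that minimizes

$$M(s,Z)\equiv\max_{\lambda\in\Lambda}\left\{q(s,\lambda)+\tfrac12\langle H(\lambda),Z\rangle\right\}.$$

**Step 4** While $\operatorname{rank}Z>m+1$, choose a unit vector $\zeta$ in the range of $Z$ such that $y=Z^{1/2}\zeta$ is orthogonal to the vectors (25) for the current $s$, and set $s:=s+y$ and $Z:=Z-yy^T$.

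**Step 5** Set $x_{k+1}=x_k+s$, $Z_{k+1}=Z$, $k:=k+1$ and go to Step 1.

**Lemma 7** *Suppose that A1 and A2 hold. Then Algorithm 2 is well defined, and for all $k$,*

$$0\preceq Z_k\preceq r^2I,\qquad\operatorname{rank}Z_k\le m+1,\qquad\|x_{k+1}-x_k\|\le2R. \tag{28}$$

*If it stops, the returned pair satisfies $\chi(x,\lambda)\le\varepsilon$.*

*Proof* By Lemma 5(c), $\mathcal E(1/4)\subseteq\Lambda$, so Lemma 6 applies. The objective of (26) equals $a_p(\bar\lambda)+\rho\sigma(a_p)+\gamma\|p\|^2$. It is coercive on the closed feasible set and vanishes at the feasible point $p=0$. Hence a solution exists, and it satisfies

$$\|p\|\le\sqrt{\eta/\gamma}=r,\qquad\sigma(a_p)\le\eta/\rho\le\tau/2. \tag{29}$$

In particular, $\|s\|\le Kr=R$ throughout Step 2. If the constraint in (26) is inactive, $p$ is a local minimizer on $V$ of a maximum of smooth functions. These functions are affine in $\lambda$, and $\mathcal E(\rho)$ is compact and convex. The first-order optimality condition therefore provides $\lambda\in\mathcal E(\rho)$ satisfying (27).

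Assume that $Z_k$ satisfies (28). The vectors in $\mathcal U$ are orthonormal and orthogonal to the range of $Z_k$. So the matrix of Step 3 satisfies $0\preceq Z\preceq r^2I$ and has rank at most $m+1+K$. In Step 4, the vector $\zeta$ exists because only $m+1$ linear equations are imposed. We have $\|y\|\le r$, and

$$Z-yy^T=Z^{1/2}(I-\zeta\zeta^T)Z^{1/2}$$

is positive semidefinite with rank one less than that of $Z$. The loop thus runs at most $K$ times, and (28) follows by induction.

Suppose now that the algorithm stops. Then $\|s+p\|\le R$. The vector $b=\nabla_sq(s,\lambda)$ lies in $W$, so (27) and Lemma 6(ii) give $\|\nabla_sq(s+p,\lambda)\|\le3\gamma r=0.3\varepsilon$. By A2 and (19),

$$\|\nabla\mathcal L(x,\lambda)\|\le0.3\varepsilon+R^2/2+rR\le0.3\varepsilon+2R^2.$$

The function $\phi+a_p$ is (24) with $s+p$ in place of $s$. On $\Lambda$, it differs from $\mathcal L(x,\cdot)$ by at most

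$$R^3/6+rR^2/2+(m+1+K)r^2\le2R^2.$$

By (29), Lemma 5(c) and (18),

$$f(x)-\mathcal L(x,\lambda)\le(2m+16)\tau+4R^2\le\varepsilon R/10+4R^2.$$

Adding the two bounds gives $\chi(x,\lambda)\le\varepsilon$. □

Progress is measured by the merit function

$$\Phi(x,Z)=\max_{\lambda\in\Lambda}\left\{\mathcal L(x,\lambda)+\tfrac12\langle\nabla^2\mathcal L(x,\lambda),Z\rangle\right\},$$

which the algorithm never evaluates.

**Lemma 8** *Suppose that A1–A3 hold and that $\|x_k-x_1\|\le6400D/\varepsilon$. If iteration $k$ reaches Step 5, then*

$$\Phi(x_{k+1},Z_{k+1})\le\Phi(x_k,Z_k)-\frac{\varepsilon R}{1600}. \tag{30}$$

*Proof* We first show that each round decreases $\Psi(\phi)$ by at least $\eta/40$.

In Step 2.2, $\phi$ increases nowhere. It decreases by at least $\gamma r^2/2=\eta/2$ on the set $\{\lambda:u^TH(\lambda)u\le-\gamma\}$. By Lemma 5(a), this set has $\pi$-measure at least $1/10$. The change in $\Psi$ is therefore at most

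$$\tau\log\left(1-\frac{1-\exp(-\eta/(2\tau))}{10}\right)\le-\frac\eta{40}.$$

In Step 2.3, $\phi$ is replaced by $\phi+a_p$. By (29) and Lemma 5(b), the change in $\Psi$ is at most $-\eta+6\eta^2/(\rho^2\tau)\le-\eta/2$.

Let $\phi_0$ and $\phi_K$ be the functions (24) before and after the $K$ rounds. The oscillation of $\phi_K-\phi_0$ on $\Lambda$ is at most

$$\omega\equiv2R\|J(x_k)\|+4R^2\le1+\|J(x_1)\|+6400D/\varepsilon\le6400\exp(\vartheta),$$

where we used (5). Since $\tau\ge0.4\,\varepsilon^{3/2}/K$, we get $\log(1+\omega/\tau)\le10+3\vartheta+\log K$. Lemma 5(d) and (16) now give

$$\max\phi_K-\max\phi_0\le-\frac{K\eta}{40}+\frac{16\eta}{\rho^2}\,m\,(11+3\vartheta+\log K)\le-\frac{K\eta}{80}=-\frac{\varepsilon R}{800}. \tag{31}$$

The expression in braces in Step 3 is affine in the numbers $t_u$, and concave and upper semicontinuous in $\lambda$. Its minimum over the $t_u$ is $\phi_K(\lambda)$. By the minimax theorem, Step 3 produces $M(s,Z)=\max\phi_K$.

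Step 4 leaves $M(s,Z)$ unchanged. Indeed, $\nabla_sq(s,\lambda)^Ty=0$ for every $\lambda$, so

$$q(s+y,\lambda)+\tfrac12\langle H(\lambda),Z-yy^T\rangle=q(s,\lambda)+\tfrac12\langle H(\lambda),Z\rangle.$$

It remains to compare the model with $\Phi$. By A2, (19) and (28),

$$|\max\phi_0-\Phi(x_k,Z_k)|\le\tfrac12r(m+1)r^2\le R^3,$$

$$|\max\phi_K-\Phi(x_{k+1},Z_{k+1})|\le\frac{(2R)^3}6+\frac{r(2R)^2}2+\frac{(2R+r)(m+1)r^2}2\le5R^3.$$

Since $6R^3\le\varepsilon R/1600$, inequality (30) follows from (31). □

**Theorem 2** *Let A1–A3 hold, let $0<\varepsilon\le\min\{L,D\}$, and define $\vartheta$ by (3). Then Algorithm 2 returns a pair $(x,\lambda)$ with $\xi_1(x)\le\chi(x,\lambda)\le\varepsilon$.*

(a) *With $\rho=1/16$, the number of evaluations is at most*

$$C_m\,D\,L^{3/4}\,\varepsilon^{-7/4}\,\vartheta^{m+3},$$

*where $C_m$ depends only on $m$.*

(b) *With $\nu\in(0,1]$ and $\rho=(\varepsilon/L)^{\nu/5}/16$, the number of evaluations is at most*

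$$C_\nu\,m^{5+4/\nu}\,D\,L^{3/4+\nu}\,\varepsilon^{-7/4-\nu}\,\vartheta^{3},$$

*where $C_\nu$ depends only on $\nu$.*

*Proof* We work in the scaled problem. We have $\Phi(x_1,Z_1)=f(x_1)$, and (28) gives $\Phi(x_k,Z_k)\ge\inf f-R^2$.

Suppose that iterations $1,\dots,k$ are completed and satisfy (30). Then $k\varepsilon R/1600\le D+R^2\le2D$, and so

$$\|x_{k+1}-x_1\|\le2Rk\le6400D/\varepsilon.$$

Thus Lemma 8 applies to iteration $k+1$. By induction, at most $3200D/(\varepsilon R)$ iterations are completed. The algorithm therefore stops, and Lemmas 1 and 7 give the stated accuracy.

Each iteration has at most $K$ rounds, and in each round $\dim W\le2(m+1)+K\le2K$. Apart from the products counted in (21), an iteration needs only the evaluation at $x_k$ and at most $m+1$ products for the range of $Z_k$. All other products are linear combinations of known ones. By Lemma 4, the total number of evaluations is at most

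$$C\,m\,K^2\,d\,N\binom{m+d}m\,D\,\varepsilon^{-3/2}. \tag{32}$$

Here and below, $C$ denotes an absolute constant. From (16), $K\le C\rho^{-2}m\,(\vartheta+\log(m/\rho))$.

In case (a), we have $K\le Cm^{3/2}\vartheta$, $d\le C\vartheta$, $N\le C\varepsilon^{-1/4}$ and $\binom{m+d}m\le(d+1)^m$.

In case (b), we have $K\le Cm^{3/2}\varepsilon^{-2\nu/5}\vartheta$, $d\le\lceil4/\nu\rceil$, $N\le C\varepsilon^{-1/4}\vartheta$ and $\binom{m+d}m\le(m+1)^d$.

Substituting these estimates in (32) proves both bounds. □

To show that the exponent in (a) is optimal, we use the following result of Zhou [23]. Fix $L$ and $D$. There is $c_0>0$ such that, for all sufficiently small $\varepsilon$, every deterministic method using values and gradients needs at least $c_0\varepsilon^{-7/4}$ evaluations to reach $\|\nabla g(x)\|\le\varepsilon$ for some function $g$. This function has $L$-Lipschitz gradient and Hessian and satisfies $g(x_1)-\inf g\le D$. Its dimension depends on $\varepsilon$.

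**Corollary 1** *Fix $m\ge1$ and positive numbers $L$, $L_h$, $D$ and $B$. Consider the problems (1), in all dimensions $n$, that satisfy A1–A3 and $\|J(x_1)\|\le B$. Let $\mathcal N(\varepsilon)$ be the least number of evaluations with which a deterministic method can guarantee $\xi_1(x)\le\varepsilon$ on this class. Then there are constants $c_0,C_0>0$ such that, for all sufficiently small $\varepsilon$,*

$$c_0\,\varepsilon^{-7/4}\le\mathcal N(\varepsilon)\le C_0\,\varepsilon^{-7/4}\log^{m+3}(1/\varepsilon).$$

*Proof* The upper bound is Theorem 2(a). The class contains the problems with $h=0$ and $c=0$, for which $\xi_1=\|\nabla g\|$. The lower bound follows from [23]. □

*Remark 2* By [22], randomization does not lower this exponent.

*Remark 3* Algorithm 2 computes moments of log-concave measures and solves nonconvex auxiliary problems exactly. These operations need no evaluations, but we do not claim that they are cheap, and the constants are large. The purpose of the method is to identify the evaluation complexity of (1). Algorithm 1 requires only convex subproblems.

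## 4 Extensions

Both methods return a multiplier along with the point. The bound $\chi\le\varepsilon$ can therefore be read as a set of approximate optimality conditions.

### 4.1 Nonlinear programming

Let $\mathcal K\subseteq\mathbb R^m$ be a closed convex cone with polar $\mathcal K^\circ$, and consider

$$\min_{x\in\mathbb R^n}g(x)\quad\text{subject to}\quad c(x)\in\mathcal K.$$

This covers equality, inequality and semidefinite constraints. For a fixed penalty parameter $\sigma>0$, the exact penalty function $g+\sigma\operatorname{dist}(c,\mathcal K)$ has the form (1) with $L_h=\sigma$.

**Corollary 2** *Suppose that this penalty function satisfies A2 and A3, and let $0<\varepsilon\le\min\{L,D\}$. Within the evaluation bounds of Theorem 1 or Theorem 2, one obtains $x$ and $\lambda\in\mathcal K^\circ$ with $\|\nabla g(x)+J(x)^T\lambda\|\le\varepsilon$, for which at least one of the following holds:*

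(a) $\operatorname{dist}(c(x),\mathcal K)\le2\varepsilon/\sigma$ *and* $|\lambda^Tc(x)|\le\varepsilon$;

(b) $\|\lambda\|>\sigma/2$ *and* $\|J(x)^T\lambda\|/\|\lambda\|<2(\|\nabla g(x)\|+\varepsilon)/\sigma$.

*Proof* Here $\Lambda=\{\lambda\in\mathcal K^\circ:\|\lambda\|\le\sigma\}$, and $h^*=0$ on $\Lambda$. Put $v=\operatorname{dist}(c(x),\mathcal K)$. The inequality $\chi(x,\lambda)\le\varepsilon$ gives the gradient bound and $\sigma v-\lambda^Tc(x)\le\varepsilon$. If $\|\lambda\|\le\sigma/2$, then $\lambda^Tc(x)\le\|\lambda\|v\le\sigma v/2$, and (a) follows. Otherwise (b) follows from the gradient bound. □

In case (a), $x$ is an approximate KKT point. Case (b) indicates that the penalty parameter is too small or that the constraints are nearly degenerate. Suppose, for instance, that $\|\nabla g(x)\|\le\kappa_g$ and $\|J(x)^T\lambda\|\ge\kappa_J\|\lambda\|$ for all $\lambda\in\mathcal K^\circ$, with $\kappa_J>0$. Then (b) cannot occur when $\sigma\ge2(\kappa_g+\varepsilon)/\kappa_J$.

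### 4.2 Finite minimax problems

**Corollary 3** *Let $f_1,\dots,f_m$ have $L'$-Lipschitz gradients and Hessians, and let $f=\max_if_i$ satisfy A3. Put $L=\sqrt m\,L'$, and let $0<\varepsilon\le\min\{L,D\}$. Within the evaluation bounds of Theorem 1 or Theorem 2, one obtains $x$ and weights $\lambda_i\ge0$ with $\sum_i\lambda_i=1$ such that*

$$\Big\|\sum_i\lambda_i\nabla f_i(x)\Big\|+\sum_i\lambda_i\big(f(x)-f_i(x)\big)\le\varepsilon.$$

*Proof* Take $g=0$, $c=(f_1,\dots,f_m)^T$ and $h(z)=\max_iz_i$. Then A1 and A2 hold with $L_h=1$. The set $\Lambda$ is the unit simplex, and $h^*=0$ on it. The left-hand side is $\chi(x,\lambda)$. □

*Remark 4* The function $\max_if_i$ is the merit function used for multiobjective optimization in [14, Sect. 4.2]. The Pareto criticality measure used there is the least norm of a convex combination of the gradients. It is thus at most $\varepsilon$ at the point given by Corollary 3.

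## 5 Conclusion

We have shown that the $O(\varepsilon^{-2})$ bound for reducing $\xi_1$ in composite nonsmooth optimization is not optimal when $g$ and $c$ have Lipschitz first and second derivatives. With first derivatives only and no constraint qualification, $O(\varepsilon^{-11/6})$ evaluations suffice, uniformly in $n$ and $m$. For each fixed $m$, the optimal dimension-free exponent is $7/4$, as in smooth unconstrained optimization.

Two questions remain open. For bounds independent of $m$, our results only place the optimal exponent between $7/4$ and $11/6$. For fixed $m$, we do not know whether the exponent $7/4$ can be attained with subproblems as simple as (8).
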